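# On the Convergence of a Smooth Penalty Algorithm under GMFCQ: A Short Proof by Bounding the Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Liu, Wang, and Zhao for a smooth penalty algorithm that computes only stationary points. Assume that the objective and constraint gradients are bounded along the iterates, and that every subsequence of iterates satisfies their generalized Mangasarian-Fromovitz constraint qualification (GMFCQ). We show by one identity that the multipliers implicit in the algorithm are bounded. Both assertions of the theorem follow from this bound: only finitely many iterates are infeasible, and every accumulation point is a Karush-Kuhn-Tucker (KKT) point. The original assumptions that the penalty values are bounded and that the objective is nonnegative are not needed.

## 1. Introduction

The problem studied here is the possibly nonconvex program

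$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le 0,\quad i\in I=\{1,\ldots,m\},\\
& x\in R^n,
\end{aligned}
\tag{NP}
$$

with continuously differentiable $f,g_i:R^n\to R$. Write $\Omega_0$ for its feasible set. A point $x^*\in\Omega_0$ is a KKT point if there are numbers $\lambda_i^*\ge0$ with

$$
\nabla f(x^*)+\sum_{i=1}^m\lambda_i^*\nabla g_i(x^*)=0,\qquad \lambda_i^*g_i(x^*)=0,\quad i\in I. \tag{1.1}
$$

The $l_1$ exact penalty function $f(x)+\beta\sum_i\max\{0,g_i(x)\}$ of [1] is nonsmooth, and many methods replace it by a smooth approximation; see, for example, [2, 3]. The method of Gonzaga and Castillo [4] uses global minimizers of such approximations. Its iterates become feasible when they are bounded and the Mangasarian-Fromovitz constraint qualification (MFCQ) [5] holds at the optimal solutions. Liu, Wang, and Zhao [6] need only stationary points, and their condition GMFCQ allows unbounded iterates. Their main result, [6, Theorem 3.6], assumes bounded penalty values, bounded gradients along the iterates, and GMFCQ along every subsequence. It concludes that the iterates are eventually feasible and that their accumulation points are KKT points.

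The proof in [6], the only earlier proof of this theorem known to us, has three parts. Two lemmas derive asymptotic feasibility from the penalty values. Eventual feasibility is then proved by dividing the stationarity equation by the penalty parameter, isolating constraints that stay violated along a subsequence, and estimating three groups of terms. Finally, the KKT conditions come from a second splitting of the constraints and a second termwise limit. The last two parts rely on the behavior at infinity of the derivative of the smoothing function.

In this paper one bound on the multipliers replaces these three parts. The bound comes from the identity (3.6), and one tangent inequality takes the place of all asymptotic analysis of the smoothing function. Eventual feasibility becomes a count of penalty updates, and the KKT conditions are the limit of two relations valid at every iteration. No penalty value is estimated, no violated constraint is followed along a subsequence, and the constraints are split only once, in the way GMFCQ itself prescribes. The resulting theorem has the same conclusions under fewer assumptions.

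The underlying ideas have a long history. Reading derivatives of a penalty as multipliers is standard [2]. The link between MFCQ and bounded multipliers is due to Gauvin [7], and its version for convergent approximate KKT sequences is well known; see [8, Section 5]. Reference [9] bounds the multipliers and penalty parameters of a smoothing SQP method under a related qualification at accumulation points. Approximate complementarity in product form is used in [10, 11], and testing stationarity against the GMFCQ direction is already a step in [6]. Our contribution is to combine these ideas into a short argument for possibly unbounded iterates. No result from these papers is used in the proof.

Section 2 describes the penalty function and the tangent inequality. Section 3 recalls the algorithm, proves the theorem, and closes with an example that the original statement does not cover.

## 2. The Smooth Penalty Function

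Throughout, $\phi:R\to[0,+\infty)$ has the following property:

**(P)** $\phi$ is continuously differentiable, convex, and nondecreasing, and $\phi'(0)>0$.

Every function admitted in [6] satisfies (P). Indeed, all of these requirements except monotonicity are assumed there, together with a finite limit at $-\infty$. If $\phi'(t)<0$ for some $t$, the tangent line at $t$ would force $\phi(s)\to+\infty$ as $s\to-\infty$, so monotonicity holds too. The further conditions of [6], namely $\phi(t)\ge t$ for $t>0$ and $\phi(t)/t\to1$ as $t\to+\infty$, are not required. Thus both $\log(1+e^t)$ and $e^t$ are allowed.

For $\beta,r>0$, the penalty function of [6] is

$$
f_{\beta,r}(x)=f(x)+r\sum_{i=1}^m\phi\left(\frac{\beta g_i(x)}{r}\right). \tag{2.1}
$$

Convexity gives $\phi(0)\ge\phi(t)-t\phi'(t)$. Since $\phi(t)\ge0$, we obtain

$$
t\phi'(t)\ge-\phi(0),\quad\text{for any } t\in R. \tag{2.2}
$$

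## 3. The Algorithm and the Proof of Its Convergence

The following algorithm is that of [6]. As in that paper, the stationary points required in Step 1 are assumed to exist.

**Algorithm**

*Step 0.* Fix $0<\eta_1<1<\eta_2$, and start from $\beta_1=r_1=1$ and $k=1$.

*Step 1.* Choose any $x^k$ with $\nabla f_{\beta_k,r_k}(x^k)=0$.

*Step 2.* Set $r_{k+1}=\eta_1r_k$. Set $\beta_{k+1}=\beta_k$ if $x^k\in\Omega_0$, and $\beta_{k+1}=\eta_2\beta_k$ if not.

*Step 3.* Increase $k$ by one and repeat from Step 1.

To the iterate $x^k$ we attach the multipliers and their sum

$$
\lambda_i^k=\beta_k\phi'\left(\frac{\beta_kg_i(x^k)}{r_k}\right)\ge0,\qquad s_k=\sum_{i=1}^m\lambda_i^k. \tag{3.1}
$$

In this notation Step 1 reads

$$
\nabla f(x^k)+\sum_{i=1}^m\lambda_i^k\nabla g_i(x^k)=0, \tag{3.2}
$$

and (2.2) at $t=\beta_kg_i(x^k)/r_k$ reads

$$
\lambda_i^kg_i(x^k)\ge-r_k\phi(0),\quad i\in I. \tag{3.3}
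$$

Note that $r_k=\eta_1^{k-1}\to0$.

*Definition 3.1* (see [6]). A subsequence $\{x^k\}_{k\in K}$ satisfies GMFCQ if there are an infinite set $K_0\subseteq K$ and a vector $h\in R^n$ with

$$
\limsup_{k\in K_0,\,k\to\infty}\nabla g_i(x^k)^Th<0,\quad\text{for any } i\in I^+(K_0), \tag{3.4}
$$

where

$$
I^+(K_0)=\Big\{i\in I\ \Big|\ \limsup_{k\in K_0,\,k\to\infty}g_i(x^k)\ge0\Big\}. \tag{3.5}
$$

Besides the standing condition $f\ge0$, Theorem 3.6 of [6] has three assumptions:

$(A_1)$ $\sup_k|f_{\beta_k,r_k}(x^k)|<\infty$;

$(A_2)$ $\sup_k\|\nabla f(x^k)\|<\infty$, and $\sup_k\|\nabla g_i(x^k)\|<\infty$ for each $i\in I$;

$(A_3)$ GMFCQ holds for every subsequence of $\{x^k\}$.

We use only $(A_2)$ and $(A_3)$.

**Lemma 3.2.** *Under $(A_2)$ and $(A_3)$, the sequence $\{s_k\}$ is bounded.*

*Proof.* Otherwise $s_k\to+\infty$ along some infinite set $K$. Take $K_0\subseteq K$ and $h$ from $(A_3)$, and multiply $h$ by a positive constant so that the finitely many upper limits in (3.4) are less than $-1$. Taking the inner product of (3.2) with $h$ and adding $s_k$ to both sides gives

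$$
s_k=\nabla f(x^k)^Th+\sum_{i=1}^m\lambda_i^k\left(1+\nabla g_i(x^k)^Th\right). \tag{3.6}
$$

Let $k\to\infty$ in $K_0$. If $i\in I^+(K_0)$, the $i$th summand is eventually nonpositive. If $i\notin I^+(K_0)$, then eventually $g_i(x^k)\le-\delta$ for some $\delta>0$, so (3.3) gives $0\le\lambda_i^k\le r_k\phi(0)/\delta\to0$. By $(A_2)$, the right side of (3.6) is therefore bounded above on $K_0$, a contradiction. □

**Theorem 3.3.** *Let $\phi:R\to[0,+\infty)$ satisfy (P), and let the sequence $\{x^k\}$ generated by the algorithm satisfy $(A_2)$ and $(A_3)$. Then*

(1) *$x^k\in\Omega_0$ for all sufficiently large $k$;*

(2) *every accumulation point of $\{x^k\}$ is a KKT point of* (NP).

*Proof.* (1) If $x^k$ is the $j$th infeasible iterate, then $\beta_k=\eta_2^{j-1}$ and $g_i(x^k)>0$ for some $i$. Since $\phi'$ is nondecreasing,

$$
s_k\ge\lambda_i^k\ge\eta_2^{j-1}\phi'(0). \tag{3.7}
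$$

As $\eta_2>1$ and $\phi'(0)>0$, Lemma 3.2 bounds $j$. Hence only finitely many iterates are infeasible.

(2) Let $x^*$ be an accumulation point. It is feasible by (1), because $\Omega_0$ is closed. By Lemma 3.2 there is a subsequence along which $x^k\to x^*$ and $\lambda_i^k\to\lambda_i^*\ge0$ for all $i$. In the limit, (3.2) and (3.3) become

$$
\nabla f(x^*)+\sum_{i=1}^m\lambda_i^*\nabla g_i(x^*)=0,\qquad\lambda_i^*g_i(x^*)\ge0,\quad i\in I. \tag{3.8}
$$

Since $g_i(x^*)\le0\le\lambda_i^*$, each product $\lambda_i^*g_i(x^*)$ is zero. This is (1.1). □

Theorem 3.3 contains [6, Theorem 3.6], so the proof of that result is complete. For bounded iterates the assumptions can be checked at the accumulation points (compare [6, Corollary 3.7]).

**Corollary 3.4.** *Let $\{x^k\}$ be bounded. Suppose that for each accumulation point $x^*$ there is an $h\in R^n$ with $\nabla g_i(x^*)^Th<0$ whenever $g_i(x^*)\ge0$; at a feasible point this is MFCQ. Then both conclusions of Theorem 3.3 hold.*

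*Proof.* Continuity of the gradients gives $(A_2)$. Every infinite index set $K$ contains an infinite $K_0$ along which $x^k$ converges to some $x^*$. Then $I^+(K_0)=\{i\in I\mid g_i(x^*)\ge0\}$, and the vector $h$ belonging to $x^*$ satisfies (3.4). Thus $(A_3)$ holds. □

The last example shows that $(A_1)$ does not follow from the other assumptions of [6], so omitting it strictly strengthens the theorem.

*Example 3.5.* Take any $\phi$ as in Section 2, let $n=2$ and $m=1$, and put

$$
f(x)=\frac12x_1^2+\sqrt{1+(x_2-\sin x_2)^2},\qquad g_1(x)=x_1. \tag{3.9}
$$

Then $f\ge0$, and $\partial f/\partial x_2$ vanishes whenever $x_2$ is a multiple of $2\pi$. The continuous function $t+\phi'(t/r_k)$ is nonpositive at $t=-\phi'(0)$ and positive at $t=0$, so it has a zero $t_k\in[-\phi'(0),0)$. Hence the feasible points

$$
x^k=\begin{cases}(t_k,\,0)^T,& k\text{ odd},\\ (t_k,\,2\pi k)^T,& k\text{ even},\end{cases} \tag{3.10}
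$$

form a run of the algorithm with $\beta_k=1$ for all $k$.

Here $\nabla f(x^k)=(t_k,0)^T$ and $\nabla g_1(x^k)=(1,0)^T$. Thus $(A_2)$ holds, $(A_3)$ holds with $h=(-1,0)^T$, and Theorem 3.3 applies. However, $f_{\beta_k,r_k}(x^k)\ge2\pi k$ for even $k$, so $(A_1)$ fails. Since $\lambda_1^k=-t_k$, inequality (3.3) gives $t_k^2\le r_k\phi(0)$. The odd iterates therefore converge to the origin, which is a KKT point, as the theorem asserts.

## References

[1] W. I. Zangwill, "Non-linear programming via penalty functions," *Management Science*, vol. 13, pp. 344–358, 1967.

[2] A. Auslender, R. Cominetti, and M. Haddou, "Asymptotic analysis for penalty and barrier methods in convex and linear programming," *Mathematics of Operations Research*, vol. 22, no. 1, pp. 43–62, 1997.

[3] C. Chen and O. L. Mangasarian, "A class of smoothing functions for nonlinear and mixed complementarity problems," *Computational Optimization and Applications*, vol. 5, no. 2, pp. 97–138, 1996.

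[4] C. C. Gonzaga and R. A. Castillo, "A nonlinear programming algorithm based on non-coercive penalty functions," *Mathematical Programming*, vol. 96, no. 1, pp. 87–101, 2003.

[5] O. L. Mangasarian and S. Fromovitz, "The Fritz John necessary optimality conditions in the presence of equality and inequality constraints," *Journal of Mathematical Analysis and Applications*, vol. 17, pp. 37–47, 1967.

[6] B. Liu, C. Wang, and W. Zhao, "On the convergence of a smooth penalty algorithm without computing global solutions," *Journal of Applied Mathematics*, vol. 2012, Article ID 620949, 12 pages, 2012.

[7] J. Gauvin, "A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming," *Mathematical Programming*, vol. 12, pp. 136–138, 1977.

[8] C. Kanzow, D. Steck, and D. Wachsmuth, "An augmented Lagrangian method for optimization problems in Banach spaces," arXiv:1807.04467.

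[9] M. Xu, J. J. Ye, and L. Zhang, "Smoothing SQP methods for solving degenerate nonsmooth constrained optimization problems with applications to bilevel programs," arXiv:1403.1636.

[10] R. Andreani, J. M. Martínez, and B. F. Svaiter, "A new sequential optimality condition for constrained optimization and algorithmic consequences," *SIAM Journal on Optimization*, vol. 20, no. 6, pp. 3533–3554, 2010.

[11] G. Haeser, O. Hinder, and Y. Ye, "On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods," arXiv:1707.07327.
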